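# Estimation of off-the-grid sparse spikes without sliding: linear convergence with projected restarts and limits of over-parametrization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of $K$ separated spikes in $\mathbb R^d$ by Continuous Orthogonal Matching Pursuit (COMP) without sliding, under a restricted isometry property (RIP) in a Gaussian kernel norm. We first show that over-parametrized COMP, restarted after an explicit merging projection, converges globally at a linear rate and is stable to noise. This holds for arbitrary amplitudes and for every RIP constant $\gamma<1$, provided the RIP covers all measures with $C(\gamma)K$ spikes, separated or not. A damped variant needs $O(Kd^2)$ random Fourier measurements, up to logarithms. We then show that over-parametrization alone is not enough. For some nearly isometric operators, COMP without restarts misses a spike during $K(\alpha\sqrt K)^{1/3}$ iterations, where $\alpha$ is the dynamic range and $\alpha\sqrt K$ is large. Hence the classical $O(K)$-iteration guarantee for Orthogonal Matching Pursuit fails off the grid.

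**Keywords:** off-the-grid sparse recovery, greedy methods, over-parametrization, merging projection, restricted isometry property

## 1. Introduction

In spike super-resolution, the unknown is a measure

$$x_0=\sum_{i=1}^K a_i\delta_{t_i},\qquad a_i\in\mathbb R,\quad t_i\in\mathcal D, \tag{1}$$

on a compact domain $\mathcal D\subset\mathbb R^d$. The data are

$$y=Ax_0+e\in\mathbb C^m, \tag{2}$$

with $A$ linear and $e$ a noise. We write $\Sigma_{K,\epsilon}$ for the set of measures with at most $K$ spikes in $\mathcal D$, at mutual distances at least $\epsilon$. This model is used in single molecule localization microscopy and in compressive clustering.

Greedy methods add one spike at a time at a maximum of the correlation with the residual. The positions they find are inexact, so each addition is usually followed by a descent on all parameters, called the sliding step. To avoid its cost, Bénard, Traonmilin, Aujol and Soubies [3, 4] run COMP without sliding for more than $K$ iterations (OP-COMP). They finish with a single descent, during which close spikes are merged.

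The analysis in [4] covers the first $K$ iterations. It requires a RIP constant $\gamma=O(1/(\alpha K^2))$, where $\alpha=\max|a_i|/\min|a_i|$, and leads to about $K^6d$ random measurements. The effects of over-parametrization and of merging are left without guarantees, and the authors ask whether the condition on $\gamma$ can be weakened.

On a grid, the answer is known. By a theorem of Zhang [24], $O(K)$ iterations of Orthogonal Matching Pursuit (OMP) suffice under a RIP of order $O(K)$ whose constant depends neither on $K$ nor on $\alpha$. In this article, we show that this statement is false off the grid. We also show that a guarantee of this kind is restored, with no descent at all, when merging is performed between successive runs of OP-COMP.

### 1.1. Contributions

All results are stated for the Gaussian kernel norm of unit width.

- In Section 2, we define a projection that merges spikes by kernel-weighted barycenters, and we alternate it with OP-COMP. The method uses no derivative of $t\mapsto A\delta_t$, and all its searches can be made on fixed finite grids.
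- In Section 3, we prove that each round halves the error, up to the noise level (Theorem 3.1). We assume a separation of order $\sqrt{\min(d,\log(\mathrm eK))}$ and a RIP on measures with $O(\kappa\log^3(2\kappa)K)$ spikes, where $\kappa=1/(1-\gamma)$. Any $\gamma<1$ is allowed. For a damped variant, we deduce uniform recovery from a number of random Fourier measurements that is nearly linear in $K$.
- In Section 4, we construct one-dimensional instances on which COMP without restarts needs an over-parametrization factor of at least $\Lambda^{1/3}$, for every large $\Lambda=\alpha\sqrt K$ (Theorem 4.1). The RIP constant is $\Lambda^{-1/100}$, and the order of the RIP and the separation are arbitrary. On these instances, the restarted method locates all spikes in $O(K\log\Lambda)$ greedy iterations.

### 1.2. Related work

Elvira et al. [12] prove exact recovery by COMP for a class of kernels that does not contain the Gaussian. Han et al. [16] analyze COMP with sliding for line spectra in dimension one, with $O(K^2)$ random samples up to a logarithm. They also show that, without sliding, the separation must grow with the dynamic range. In our lower bound the separation is arbitrary and the amplitudes may be equal. Merging was introduced as a heuristic projection in [23].

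For total variation minimization, Poon et al. [21] obtain a nearly linear number of measurements for a fixed signal. Algorithms for this convex problem are analyzed in [7, 9, 10, 14]. The finite or linear convergence results of [7, 10, 14] rely on non-degeneracy of the solution. The RIP for separated spikes, and recovery by an ideal decoder, are studied in [15].

Projected gradient methods on general models converge linearly when a good projection is available and the RIP constant is small enough [5, 22]. Proposition B.3 gives an explicit projection for separated spikes, with a property close to the restricted Lipschitz condition of [22].

We use several known ideas. Alternating greedy selection and pruning is the principle of CoSaMP [20]. On a grid, extra atoms compensate for a large condition number [18, 24]; see also [8]. Restarts turn sublinear rates into linear ones under a growth condition [19]. Lemma B.2 is a damped form of an inequality of Barron et al. [1]. Our projection combines band exclusion [13] with a mean shift step, which is also used for decoding in [2].

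## 2. Over-parametrized COMP, merging projection and restarts: definitions

Let $h(t,s)=\mathrm e^{-|t-s|^2/2}$, where $|\cdot|$ is the Euclidean norm. Other widths follow by rescaling. We write $B(u,r)$ for a closed ball and set $\Omega=\mathcal D+B(0,2)$. The operator $A$ acts on finitely supported real measures on $\Omega$, and $t\mapsto A\delta_t$ is continuous. The space $\mathbb C^m$ carries its real scalar product.

A subset of a set is $\rho$-dense if every point of the set is within distance $\rho$ of the subset. We fix a search set $\mathcal G\subset\Omega$ and a $\frac12$-dense subset $\mathcal G_0$ of $\mathcal D$. Both may be finite.

### 2.1. COMP without sliding

We allow inexact searches and a damping parameter $\lambda\in\{0,1\}$.

> **Algorithm 1.** $\mathrm{COMP}(r,n,\lambda)$
>
> Set $r_0=r$. For $k=1,\dots,n$:
> 1. Choose $u_k\in\mathcal G$ with $|\langle A\delta_{u_k},r_{k-1}\rangle|\ge\frac12\sup_{u\in\mathcal G}|\langle A\delta_u,r_{k-1}\rangle|$.
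> 2. Choose $c\in\mathbb R^k$ minimizing $\|r-\sum_{j\le k}c_jA\delta_{u_j}\|_2^2+\lambda|c|^2$.
> 3. Set $r_k=r-\sum_{j\le k}c_jA\delta_{u_j}$.
>
> Return $w=\sum_{j\le n}c_j\delta_{u_j}$.

We speak of *exact COMP* when $\lambda=0$, $\mathcal G=\Omega$ and each $u_k$ is a true maximizer. This is the algorithm analyzed in [4].

### 2.2. Our method: OP-COMP with projected restarts

The projection receives a current estimate $x$ and a correction $w$. It depends on a radius $R\ge4$, and it involves neither $A$ nor $y$. For $u\in\mathbb R^d$, put

$$z_u=w+x|_{B(u,R)},\qquad g(u)=\int h(u,t)\,\mathrm dz_u(t). \tag{3}$$

The distant spikes of $x$ are left out so that the tails of large spikes do not hide small ones.

> **Algorithm 2.** $P(x,w)$
>
> Declare all points of $\mathcal G_0$ available. For $k=1,\dots,K$, as long as some point is available:
> 1. Choose an available $u_k$ such that $|g(u_k)|$ is at least half of the supremum of $|g|$ over the available points.
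> 2. Let $s_k$ be the point of $B(u_k,2)$ closest to the barycenter $g(u_k)^{-1}\int t\,h(u_k,t)\,\mathrm dz_{u_k}(t)$. If $g(u_k)=0$, let $s_k=u_k$.
> 3. Set $b_k=g(u_k)/h(u_k,s_k)$.
> 4. Remove all available points at distance less than $3R$ from $u_k$.
>
> Return $\sum_kb_k\delta_{s_k}$.

The output has at most $K$ spikes. They lie in $\Omega$, at mutual distances at least $3R-4\ge2R$. The complete method is

$$x^{(0)}=0,\qquad x^{(l+1)}=P\big(x^{(l)},\ \mathrm{COMP}(y-Ax^{(l)},n,\lambda)\big). \tag{4}$$

## 3. Theoretical study of OP-COMP with projected restarts

### 3.1. Definitions

**Definition 1** (Kernel norm). We set $\langle x,x'\rangle_h=\iint h\,\mathrm dx\,\mathrm dx'$ and $\|x\|_h^2=\langle x,x\rangle_h$. We denote by $\mathcal H$ the completion of the finitely supported measures on $\mathbb R^d$ for this norm. An element $x\in\mathcal H$ is identified with the function $x(u)=\langle x,\delta_u\rangle_h$.

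**Definition 2** (RIP). The operator $A$ has the $\gamma$-RIP of order $S$ if

$$\big|\|Ax\|_2^2-\|x\|_h^2\big|\le\gamma\|x\|_h^2$$

for every measure $x$ with at most $S$ spikes in $\Omega$.

No separation is imposed here, because the spikes produced by OP-COMP form clusters. The RIP in [4] concerns a smaller set, the differences of two separated measures, but with a constant that tends to zero as $K$ or $\alpha$ grows. For random measurements, the following version is convenient.

**Definition 3** (Relaxed RIP). An *elementary measure* is either $\delta_t$ or $(\delta_t-\delta_s)/|t-s|$, with $t,s\in\Omega$ and $0<|t-s|\le1$. Let $\|x\|_*$ be the infimum of $\sum|c_k|$ over the finite decompositions $x=\sum c_k\pi_k$ into elementary measures. The operator $A$ has the relaxed $\gamma$-RIP of order $S$ if

$$\big|\|Ax\|_2^2-\|x\|_h^2\big|\le\gamma\|x\|_h^2+\|x\|_*^2/S$$

for every finitely supported measure $x$ on $\Omega$.

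Note that $\|x\|_*\le\|x\|_{TV}$, the sum of the absolute amplitudes.

### 3.2. Main theorem

**Theorem 3.1.** *There are absolute constants $C_0,C_1,c_1>0$ with the following property. Let $d,K\ge1$, $\gamma\in[0,1)$, $\kappa=1/(1-\gamma)$, and*

$$R=C_0\sqrt{\min(d,\log(\mathrm eK))},\qquad n\ge C_1\,\kappa\log^3(2\kappa)\,K. \tag{5}$$

*Let $\mathcal G$ be $(c_1/\kappa)$-dense in $\Omega$. Assume one of the following:*

*(a) $\lambda=0$ and $A$ has the $\gamma$-RIP of order $2n$;*

*(b) $\lambda=1$ and $A$ has the relaxed $\gamma$-RIP of order $n$.*

*Then, for every $x_0\in\Sigma_{K,7R}$, every noise $e$ and every $l\ge0$, the iterates (4) satisfy*

$$\|x^{(l)}-x_0\|_h\le2^{-l}\|x_0\|_h+C_1\sqrt\kappa\,\|e\|_2. \tag{6}$$

*Moreover, suppose that $x_0$ has exactly $K$ spikes and that $\|x^{(l)}-x_0\|_h\le c_1\min_i|a_i|$. Then one can write $x^{(l)}=\sum_{i=1}^Kb_i\delta_{s_i}$ with*

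$$\sum_{i=1}^K\Big(|a_i-b_i|^2+a_i^2|t_i-s_i|^2\Big)\le C_1\|x^{(l)}-x_0\|_h^2. \tag{7}$$

The over-parametrization factor $n/K$ depends only on $\gamma$. Up to logarithms, it is linear in the condition number, as for OMP on a grid [24]. The mesh of $\mathcal G$ also depends only on $\gamma$. Without noise, the positions therefore converge to the true ones although the grid is never refined. The grid does have a size exponential in $d$, and the absolute constants are not optimized.

The proof (Appendix B) has two parts.

1. The error $E=x_0-x^{(l)}$ is made of dipoles whose total variation can be much larger than $\|E\|_h$. We approximate $E$, to any fixed relative accuracy, by a measure on $\mathcal G$ of total variation $O(\sqrt K\|E\|_h)$. It follows that $O(K)$ greedy iterations divide the error by any prescribed constant.
2. The projection restores the dipole structure and loses only an absolute constant factor.

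### 3.3. Consequence for the number of measurements

Write $\hat x(\omega)=\int\mathrm e^{-\mathrm i\langle\omega,t\rangle}\mathrm dx(t)$.

**Proposition 3.2.** *Suppose that $\Omega\subset B(0,T)$. Let $\omega_1,\dots,\omega_m$ be independent standard Gaussian vectors, and let $Ax=m^{-1/2}(\hat x(\omega_l))_{l\le m}$. Let $\rho\in(0,\frac12)$ and $L=\log(mdT/\rho)$. If*

$$m\ge C\,n\,d\,(d+L)\,L^3,$$

*with $C$ an absolute constant, then $A$ has the relaxed $\frac12$-RIP of order $n$ with probability at least $1-\rho$.*

This is an application of a concentration theorem of Brugiapaglia et al. [6]; see Appendix C. Together with Theorem 3.1(b), it shows that $O(Kd^2)$ random Fourier measurements suffice, up to logarithms. With high probability, one draw of the frequencies works for all signals of $\Sigma_{K,7R}$, whatever their signs and dynamic range.

## 4. Limits of over-parametrization without restarts

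In [3, 4], OP-COMP is run only once. We now show that a single run cannot have a comparable guarantee.

**Theorem 4.1.** *There is an absolute constant $\Lambda_0$ with the following property. Let $K\ge2$ and $\alpha\ge1$ satisfy $\Lambda:=\alpha\sqrt K\ge\Lambda_0$. Let $S\ge1$ and $\epsilon>0$ be arbitrary. Then there are an interval $\mathcal D\subset\mathbb R$, an integer $m$, an operator $A$ with values in $\mathbb R^m$ having the $\Lambda^{-1/100}$-RIP of order $S$, and a signal*

$$x_0=\alpha\sum_{i<K}\delta_{t_i}+\delta_{t_K}\in\Sigma_{K,\epsilon}$$

*such that the following holds for every run of exact COMP on $y=Ax_0$. During the first $\lceil K\Lambda^{1/3}\rceil$ iterations, no selected position is within distance $\epsilon$ of $t_K$, and the estimate $w$ satisfies $\|w-x_0\|_h\ge\frac12$.*

For equal amplitudes, more than $K^{7/6}$ iterations are needed. For two spikes, more than $\alpha^{1/3}$ are needed. Thus no bound depending only on $K$ and on the RIP constant guarantees that every spike is found.

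Take $S=2n$ and $\epsilon\ge7C_0$. Theorem 3.1(a) then applies to the same instances, and (4) reaches any fixed accuracy after $O(K\log\Lambda)$ greedy iterations. The number of iterations per spike drops from a power of $\Lambda$ to its logarithm.

For a single run, a power of $\Lambda$ is also sufficient in kernel norm. If $n\ge K$ and the $\gamma$-RIP of order $2n$ holds, Lemma B.2 with $E'=x_0$ gives $\|w-x_0\|_h\le8\Lambda\sqrt{\kappa K/n}$.

The proof (Appendix D) first drives COMP, on a single spike, into a state where the error correlates very weakly with every Dirac mass although its norm is not too small. A small perturbation of the operator then uses the errors of $K-1$ such spikes to cancel the correlation of the last spike and to create many false peaks. These operators are built for the purpose. The theorem makes no claim about typical measurements, or about a descent performed afterwards.

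## 5. Conclusion

For separated spikes and the Gaussian kernel norm, the sliding step can be replaced by merging and restarting. The resulting method converges globally and linearly for every RIP constant below one, at a RIP order proportional to $K$. Without restarts, the required over-parametrization can be polynomial in $K$ and in the dynamic range.

Several questions remain open. The exponent $1/3$ in Theorem 4.1 does not match the upper bound $2$ in kernel norm. We do not know whether a form of Theorem 3.1 holds when the RIP is assumed only on differences of separated measures. Other kernels, and a numerical comparison with the method of [4], are left for future work.

## A. Appendix: Proofs of technical results

The letters $C,c$ denote positive absolute constants. In Appendices A and B, they do not depend on $C_0$ once $C_0$ is large enough, and we assume $R\ge C_0\ge10$.

A set is *admissible* if it has at most $K$ points, at mutual distances at least $R$. We use Schur's test: a non-negative matrix whose row and column sums are at most $M$ has operator norm at most $M$.

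**Lemma A.1** (Gaussian sums). *There is $\mu=\mu(C_0)$, tending to $0$ as $C_0\to\infty$, such that for every admissible set $\mathcal P$ and every $u\in\mathbb R^d$,*

$$\sum_{p\in\mathcal P,\ |p-u|\ge R/2}\mathrm e^{-|p-u|^2/4}\le\mu.$$

*Proof.* If $R^2=C_0^2\log(\mathrm eK)$, the sum is at most $K\mathrm e^{-R^2/16}\le\mathrm e^{-C_0^2/16}$.

Suppose now that $R^2=C_0^2d$. By a volume comparison, $B(u,(j+1)R/2)$ contains at most $(j+2)^d$ points of $\mathcal P$. The sum is thus at most $\sum_{j\ge1}\big((j+2)\mathrm e^{-j^2C_0^2/16}\big)^d$, which tends to $0$ uniformly in $d$. □

Let $\nu\in\mathcal H$ be a finite combination of Dirac masses and of their first derivatives. We say that $\nu$ has *size $\beta$ at $p\in\mathbb R^d$* if, for every entire function $\varphi$ on $\mathbb C^d$,

$$|\nu(\varphi)|\le\beta\,\sup\{|\varphi(z)|:z\in\mathbb C^d,\ |z-p|\le3\}.$$

Let $u,u'\in B(p,2)$. By Cauchy's estimate, $\delta_u$, $\partial_v\delta_u$ and $\delta_u-\delta_{u'}$ have sizes $1$, $|v|$ and $|u-u'|$ at $p$.

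**Lemma A.2** (Almost orthogonality).

*(i) If $\nu,\nu'$ have sizes $\beta,\beta'$ at $p,p'$, then $|\langle\nu,\nu'\rangle_h|\le C\beta\beta'\mathrm e^{-|p-p'|^2/4}$.*

*(ii) If $\mathcal P$ is admissible and $\nu_p$ has size $\beta_p$ at $p$, then $\|\sum_{p\in\mathcal P}\nu_p\|_h^2\le C\sum_p\beta_p^2$.*

*(iii) If $\mathcal P$ is admissible and $Z\in\mathcal H$, then $\sum_{p\in\mathcal P}(|Z(p)|+|\nabla Z(p)|)^2\le C\|Z\|_h^2$.*

*Proof.* We have $\langle\nu,\nu'\rangle_h=(\nu\otimes\nu')(h)$. On the product of the two complex balls, the entire extension of $h$ is bounded by

$$\exp\big(18-\tfrac12(|p-p'|-6)_+^2\big)\le C\mathrm e^{-|p-p'|^2/4}.$$

This gives (i). Then (ii) follows from Lemma A.1 and Schur's test.

For (iii), put $\zeta_p=|Z(p)|+|\nabla Z(p)|$. There is a combination $\nu_p$ of $\delta_p$ and of one of its derivatives, of size $2\zeta_p$, with $\langle Z,\nu_p\rangle_h=\zeta_p^2$. By (ii), $\sum\zeta_p^2\le C\|Z\|_h(\sum\zeta_p^2)^{1/2}$. □

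Until the end of Appendix B, we fix $x_0\in\Sigma_{K,7R}$ and a measure $x$ with at most $K$ spikes in $\Omega$, at mutual distances at least $2R$. We split $E=x_0-x$ into *blocks*.

- A spike $a\delta_t$ of $x_0$ and a spike $b\delta_s$ of $x$ with $|t-s|\le1$ form a *pair* $\pi=a\delta_t-b\delta_s$. Its anchor is $t$ and its weight is $\beta_\pi=|a-b|+|b||t-s|$.
- Each remaining term of $E$ is a *single*. Its anchor is its position and its weight $\beta_\pi$ is its absolute amplitude.

A pair equals $(a-b)\delta_t+b(\delta_t-\delta_s)$. Hence every block has size $\beta_\pi$ at its anchor and satisfies $\|\pi\|_*\le\beta_\pi$. The anchors form a union of two admissible sets.

**Lemma A.3** (Norm of the error). *For $C_0$ large enough, $\sum_\pi\beta_\pi^2\le C\|E\|_h^2$. In particular,*

$$\|E\|_*\le\sum_\pi\beta_\pi\le C\sqrt K\|E\|_h.$$

*Proof.* If two blocks have anchors at distance less than $R/2$, the separation assumptions force them to be a single of $x_0$ and a single of $x$. Each block belongs to at most one such couple. We call *group* either such a couple or any other block.

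We use the identity

$$\|a\delta_t-b\delta_s\|_h^2=\tfrac12(1+h(t,s))(a-b)^2+\tfrac12(1-h(t,s))(a+b)^2$$

and the bound $1-h(t,s)\ge\frac13\min(1,|t-s|^2)$. They show that the squared norm of each group is at least $c$ times the sum of its squared weights.

By Lemmas A.1 and A.2(i), the scalar products between different groups add up to at most $C\mu\sum\beta_\pi^2$ in absolute value. Thus $\|E\|_h^2\ge(c-C\mu)\sum\beta_\pi^2$. The last claim holds because there are at most $2K$ blocks. □

## B. Appendix: Proofs for Theorem 3.1

We first replace the error by a measure of small total variation.

**Lemma B.1** (Approximation on the grid). *Let $\eta\in(0,\frac12]$ and $q=\lceil\log(1/\eta)\rceil$. Suppose that $\mathcal G$ is $\eta^2$-dense in $\Omega$. There is a measure $E'$ with at most $(2q+2)K$ spikes in $\mathcal G$ such that*

$$\|E-E'\|_h\le C\eta\|E\|_h,\qquad\|E'\|_{TV}\le Cq\log(2q)\sqrt K\,\|E\|_h.$$

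*Proof.* Consider a pair $\pi=a\delta_t-b\delta_s$ with $s=t+\theta v$, $|v|=1$ and $0<\theta<1/(2q)$. Let $L_j$, $|j|\le q$, be the Lagrange polynomials of the nodes $j/q$. Set

$$\pi'=a\delta_t-b\sum_{|j|\le q}L_j(\theta)\,\delta_{t+jv/q}.$$

All these positions lie in $\Omega$. We have $\prod_{|j|\le q}|\theta-j/q|\le\theta\,(q!/q^q)^2$. For $j\ne0$, it follows that

$$|L_j(\theta)|\le\frac{\theta\,(q!)^2}{(q+j)!\,(q-j)!\,|\theta-j/q|}\le\frac{2q\theta}{|j|}.$$

Since $\sum_jL_j=1$, we get $\|\pi'\|_{TV}\le Cq\log(2q)\beta_\pi$.

Let $\varphi$ be entire. By the Hermite–Genocchi formula and Cauchy's estimate, any divided difference of $\tau\mapsto\varphi(t+\tau v)$ at points of $[-1,1]$ is bounded by $\sup_{|z-t|\le2}|\varphi(z)|$. The interpolation remainder formula then shows that $\pi-\pi'$ has size

$$|b|\,\theta\,(q!/q^q)^2\le Cq\mathrm e^{-2q}\beta_\pi\le C\eta\beta_\pi$$

at $t$. For all other blocks we take $\pi'=\pi$, and then $\|\pi'\|_{TV}\le(1+4q)\beta_\pi$.

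We now move each spike of each $\pi'$ by at most $\eta^2$ to a point of $\mathcal G$. This changes $\pi'$ by a measure of size $\eta^2\|\pi'\|_{TV}\le C\eta\beta_\pi$ at the anchor. Let $E'$ be the sum of the resulting measures. Both bounds follow from Lemmas A.2(ii) and A.3. □

The next lemma follows the argument of [1].

**Lemma B.2** (Greedy inequality). *Suppose that $\|A\delta_u\|_2^2\le3$ on $\mathcal G$. Let $F_k$ be the minimum in step 2 of Algorithm 1. For every finitely supported measure $E'$ on $\mathcal G$,*

$$F_n\le\|r-AE'\|_2^2+64\|E'\|_{TV}^2/n.$$

*Proof.* Put $F_0=\|r\|_2^2$ and $V=\|E'\|_{TV}$, and let

$$\Delta_k=F_k-\|r-AE'\|_2^2,\qquad\phi_k=\sup_{u\in\mathcal G}|\langle A\delta_u,r_k\rangle|.$$

Optimizing only the new coefficient gives $F_{k+1}\le F_k-\phi_k^2/16$. The normal equations read $\langle A\delta_{u_j},r_k\rangle=\lambda c_j$, so $F_k=\langle r_k,r\rangle$. Since $\|r_k\|_2^2\le F_k$,

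$$F_k=\langle r_k,r-AE'\rangle+\langle r_k,AE'\rangle\le\tfrac12F_k+\tfrac12\|r-AE'\|_2^2+V\phi_k.$$

Thus $\Delta_k\le2V\phi_k$.

If $\Delta_n\le0$ we are done. Otherwise $\Delta_0,\dots,\Delta_n$ are positive and $\Delta_{k+1}\le\Delta_k-\Delta_k^2/(64V^2)$. This implies $1/\Delta_{k+1}\ge1/\Delta_k+1/(64V^2)$, and we sum over $k$. □

We now turn to the projection.

**Proposition B.3** (Stability of merging). *For $C_0$ large enough and every finitely supported measure $w$,*

$$\|P(x,w)-x_0\|_h\le C\|x+w-x_0\|_h+\tfrac14\|x-x_0\|_h.$$

*Proof.* Put $Z=x+w-x_0$.

**a) Local expansion.** A block is *near* $u$ if it contains a spike of $x$ lying in $B(u,R)$, or if it is a single of $x_0$ lying in $B(u,R)$. Let $Y_u$ be the sum of the other blocks. Their anchors are at distance at least $R-1$ from $u$.

We say that $u$ *sees* $t_i$ if $t_i$ belongs to a block near $u$. This implies $|u-t_i|\le R+1$, and it is implied by $|u-t_i|\le R-1$. So $u$ sees at most one true spike. If $u$ sees $t_i$, then

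$$z_u=Z+E+x|_{B(u,R)}=a_i\delta_{t_i}+Z+Y_u. \tag{8}$$

If $u$ sees no spike, (8) holds without the term $a_i\delta_{t_i}$.

Let $\xi(u)$ and $\xi_1(u)$ be the value and the gradient at $u$ of the function $Z+Y_u\in\mathcal H$. Set $\zeta(u)=|\xi(u)|+|\xi_1(u)|$. For an admissible set $\mathcal P$, we bound the contribution of $Z$ by Lemma A.2(iii). We bound that of $Y_u$ by Lemmas A.1, A.2(i), A.3 and Schur's test. This gives

$$\sum_{u\in\mathcal P}\zeta(u)^2\le C\|Z\|_h^2+C\mu^2\|E\|_h^2.$$

Choose $\tilde t_i\in\mathcal G_0$ with $|\tilde t_i-t_i|\le\frac12$. The points $\tilde t_i$ form an admissible set, and so do the selected points $u_k$. Hence

$$\Theta^2:=\sum_k\zeta(u_k)^2+\sum_i\zeta(\tilde t_i)^2\le C\|Z\|_h^2+C\mu^2\|E\|_h^2. \tag{9}$$

**b) Assignment of the true spikes.** If $\tilde t_i$ is removed at some step, let $k(i)$ be that step. Then $|u_{k(i)}-t_i|<3R+\frac12$. The $7R$-separation shows that $i\mapsto k(i)$ is injective, and that $u_{k(i)}$ sees no spike other than $t_i$.

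If some $\tilde t_i$ is never removed, then $K$ steps were performed, and we extend $k(\cdot)$ injectively to all true spikes. In every case $\tilde t_i$ is available at step $k(i)$. Applying (8) at $\tilde t_i$ gives

$$\mathrm e^{-1/8}|a_i|\le\zeta(\tilde t_i)+2|g(u_{k(i)})|. \tag{10}$$

We split the true spikes into three sets:

- $I_1$: $\tilde t_i$ is removed and $|u_{k(i)}-t_i|\le2$;
- $I_2$: $\tilde t_i$ is removed and $|u_{k(i)}-t_i|>2$;
- $I_3$: $\tilde t_i$ is never removed.

A step is *idle* if it is not in $k(I_1)$.

**c) Missed spikes and idle steps are small.** For $i\in I_2$, (8) gives $|g(u_{k(i)})|\le\mathrm e^{-2}|a_i|+\zeta(u_{k(i)})$. Since $\mathrm e^{-1/8}>2\mathrm e^{-2}$, (10) yields $\sum_{I_2}a_i^2\le C\Theta^2$.

Suppose that $k$ is idle and that $u_k$ sees $t_i$. Then $|u_k-\tilde t_i|<3R$, so $i\notin I_3$. If $i$ were in $I_1$, we would have $|u_k-u_{k(i)}|\le R+3<3R$. This would force $k=k(i)$, which is excluded. Hence $i\in I_2$.

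A true spike is seen by at most one selected point, since these points are $3R$-separated. Therefore

$$\sum_{k\text{ idle}}g(u_k)^2\le2\Theta^2+2\sum_{I_2}a_i^2\le C\Theta^2.$$

For $i\in I_3$ the step $k(i)$ is idle, so (10) gives $\sum_{I_3}a_i^2\le C\Theta^2$. Finally, $|b_k|\le\mathrm e^2|g(u_k)|$, so $\sum_{k\text{ idle}}b_k^2\le C\Theta^2$.

**d) Accuracy of the barycenters.** Let $i\in I_1$. Write $u,s,b$ for $u_{k(i)},s_{k(i)},b_{k(i)}$. By (8),

$$\int(t-u)h(u,t)\,\mathrm dz_u(t)-g(u)(t_i-u)=\xi_1(u)-\xi(u)(t_i-u).$$

The projection onto $B(u,2)$ is non-expansive and fixes $t_i$. Hence $|g(u)|\,|s-t_i|\le2\zeta(u)$, and this also holds when $g(u)=0$. Moreover,

$$b=\frac{g(u)}{h(u,s)},\qquad a_i=\frac{g(u)-\xi(u)}{h(u,t_i)}.$$

On $B(u,2)$, the function $1/h(u,\cdot)$ is bounded and Lipschitz with absolute constants. We obtain $|a_i-b|+|b||s-t_i|\le C\zeta(u)$. So $a_i\delta_{t_i}-b\delta_s$ has size $C\zeta(u)$ at $u$.

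**e) Conclusion.** The measure $x_0-P(x,w)$ is the sum of the dipoles of part d), of the spikes indexed by $I_2\cup I_3$, and of the terms $-b_k\delta_{s_k}$ for idle $k$. We apply Lemma A.2(ii) at the points $u_k$ and at the points $t_i$. This gives $\|x_0-P(x,w)\|_h\le C\Theta$. The result follows from (9) when $\mu$ is small enough. □

*Proof of Theorem 3.1.* Fix $C_0$ as above. Let $\eta=c_2/\sqrt\kappa$, where the absolute constant $c_2\le\frac12$ is chosen below, and let $q=\lceil\log(1/\eta)\rceil$. For $c_1\le c_2^2$ and $C_1$ large enough, $\mathcal G$ is $\eta^2$-dense and (5) implies

$$n\ge\eta^{-2}q^2\log^2(2q)K,\qquad n\ge(2q+4)K. \tag{11}$$

Let $x=x^{(l)}$, $E=x_0-x$ and $r=AE+e$. Let $w$ be the output of COMP, and take $E'$ from Lemma B.1. By (11) and Lemma A.3, both $\|E'\|_{TV}$ and $\|E\|_*$ are at most $C\eta\sqrt n\|E\|_h$. Also, $E-E'$ has at most $n$ spikes.

Under either (a) or (b), we thus have $\|A(E-E')\|_2\le C\eta\|E\|_h$, and $\|A\delta_u\|_2^2\le3$ on $\Omega$. Lemma B.2 gives

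$$\sqrt{F_n}\le\|e\|_2+C\eta\|E\|_h,\qquad\|A(E-w)\|_2\le2\|e\|_2+C\eta\|E\|_h.$$

In case (a), $E-w$ has at most $2n$ spikes. In case (b), the amplitudes $c$ of $w$ satisfy $|c|^2\le F_n$. Then $\|w\|_*\le\sqrt{nF_n}$, and

$$\|E-w\|_*/\sqrt n\le\|e\|_2+C\eta\|E\|_h.$$

In both cases the lower RIP bound yields

$$\|x+w-x_0\|_h\le C\sqrt\kappa\,\big(\eta\|E\|_h+\|e\|_2\big).$$

By Proposition B.3,

$$\|x^{(l+1)}-x_0\|_h\le\big(\tfrac14+Cc_2\big)\|x^{(l)}-x_0\|_h+C\sqrt\kappa\|e\|_2,$$

where $C$ does not depend on $c_2$. We choose $c_2$ with $Cc_2\le\frac14$ and obtain (6) by induction.

For (7), take $c_1$ small enough that Lemma A.3 makes every weight at most $\frac12\min_i|a_i|$. Then all $K$ true spikes belong to pairs, and $|b_i|\ge|a_i|/2$. Lemma A.3 now gives (7). □

## C. Appendix: Proof of Proposition 3.2

We use the following result [6, Theorem 1.1]. Let $X_1,\dots,X_m$ be independent copies of a random vector $X\in\mathbb C^N$ whose coordinates are bounded by $W$. Let $\mathcal F\subset\{f:\|f\|_1\le\sqrt s\}$, and let $\delta>0$ be smaller than an absolute constant. If

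$$m\ge CW^2\delta^{-2}s\log(\mathrm eN)\log^2(sW^2/\delta),$$

then, with probability at least $1-2\exp(-\delta^2m/(sW^2))$,

$$\sup_{f\in\mathcal F}\Big|\frac1m\sum_l|\langle f,X_l\rangle|^2-\mathbb E|\langle f,X\rangle|^2\Big|\le C\delta\Big(1+\sup_{f\in\mathcal F}\mathbb E|\langle f,X\rangle|^2\Big). \tag{12}$$

In this statement the scalar product is the Hermitian one.

By homogeneity, it suffices to prove $|\|Ax\|_2^2-\|x\|_h^2|\le\frac12$ for all $x$ with $\|x\|_h\le1$ and $\|x\|_*\le\sqrt n$.

**a) Truncation.** Gaussian tail bounds give $W^2=C(d+L)$ such that

$$\mathbb E\big[(1+|\omega|^2)\mathbf 1_{|\omega|>W}\big]\le\rho/(2m).$$

With probability at least $1-\rho/2$, all frequencies lie in $B(0,W)$. We condition on this event. The frequencies remain independent, and we write $\mathbb E_W$ for expectation under their common law.

We have $\|x\|_h^2=\mathbb E|\hat x(\omega)|^2$ and $|\hat x(\omega)|\le\sqrt n\max(1,|\omega|)$. Hence

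$$\big|\mathbb E_W|\hat x|^2-\|x\|_h^2\big|\le Cn/m\le\tfrac1{10}.$$

**b) Discretization.** On $B(0,W)$, the Fourier transforms of the elementary measures $\delta_t$ and $(\delta_t-\delta_{t+\theta v})/\theta$ are bounded by $W$. They are also $CW^2$-Lipschitz in $(t,\theta,v)$. So there are elementary measures $\pi_1,\dots,\pi_N$, with $\log N\le CdL$, whose transforms approximate all the others within $1/(100\sqrt n)$ on $B(0,W)$.

To each $x$ we can thus associate $x'=\sum f_j\pi_j$, with $\|f\|_1\le2\sqrt n$ and $|\hat x-\hat x'|\le\frac1{50}$ on $B(0,W)$. In particular, $\mathbb E_W|\hat x'|^2\le2$.

**c) Concentration.** Apply (12) with $X=(\hat\pi_j(\omega))_j$, $s=4n$, a small absolute $\delta$, and

$$\mathcal F=\{f\in\mathbb R^N:\|f\|_1\le2\sqrt n,\ \mathbb E_W|\langle f,X\rangle|^2\le2\}.$$

The assumption on $m$ gives $|\|Ax'\|_2^2-\mathbb E_W|\hat x'|^2|\le\frac1{10}$ for all such $x'$, with conditional probability at least $1-\rho/2$. Replacing $x'$ by $x$ changes each of these two terms by less than $\frac1{10}$. The total error is less than $\frac12$. □

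## D. Appendix: Proofs for Theorem 4.1

In this appendix $d=1$, and auxiliary notation is independent of the previous appendices. Let $\Gamma$ be the standard Gaussian law. Every $f\in\mathcal H$ can be written

$$f(u)=\int F(\omega)\mathrm e^{\mathrm i\omega u}\,\mathrm d\Gamma(\omega),\qquad\|f\|_h=\|F\|_{L^2(\Gamma)},$$

with $F=\hat x$ when $f$ is a measure $x$. Such functions are analytic, tend to zero at infinity, and satisfy $\|f\|_\infty\le\|f\|_h$. The space $\mathcal H$ contains all products of $\mathrm e^{-u^2/2}$ with a polynomial. Finitely many values and derivatives of an element can therefore be prescribed.

We write $f\otimes f'$ for the operator $x\mapsto\langle f',x\rangle f$. Let $G$ be self-adjoint with $\frac12I\le G\le2I$. A *$G$-run* for a target $x$ is exact COMP with the operator $G^{1/2}$, the search being over the whole line. After $j$ steps, its error $E_j$ is the unique element of $x+\operatorname{span}(\delta_{u_1},\dots,\delta_{u_j})$ such that $f_j:=GE_j$ vanishes at $u_1,\dots,u_j$. The next position maximizes $|f_j|$. We put $Q_j=\langle GE_j,E_j\rangle_h$.

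For a small $\tau>0$, define $W,q,\ell>0$ by

$$\mathrm e^{-W^2/4}=10^{-5}\tau,\qquad q=1.55/W,\qquad\ell=\tau^{1/10}.$$

We take $\tau$ small enough that $\ell\le\min(q/100,1/4)$. We use two classical inequalities.

- **Duffin–Schaeffer [11].** If $f$ is entire of exponential type at most $W$, and is real and bounded by $1$ on $\mathbb R$, then $f'^2+W^2f^2\le W^2$ on $\mathbb R$. Hence $\arcsin f$ is $W$-Lipschitz.
- **Ingham [17].** If real numbers $v_j$ have gaps at least $q'$ and $Tq'>\pi$, then $\int_{-T}^T|\sum c_j\mathrm e^{\mathrm iv_j\omega}|^2\mathrm d\omega\ge c'T\sum|c_j|^2$, where $c'>0$ depends only on $Tq'$.

**Lemma D.1.** *The following holds for $\tau$ small enough.*

*(i) Let $f\in\mathcal H$ satisfy $\|f\|_\infty\ge\frac\tau2\|f\|_h>0$. Every maximizer of $|f|$ is at distance at least $q$ from every real zero of $f$.*

*(ii) Let $u_1=\ell,u_2,\dots,u_k$ have mutual distances at least $q$. Then $\|\delta_0-\sum c_j\delta_{u_j}\|_h\ge2\tau^5$ for all real $c_j$.*

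*Proof.* (i) Normalize $\|f\|_\infty=1$. Let $f_W$ be the part of $f$ with frequencies $|\omega|\le W$. Since $\Gamma(|\omega|>W)\le\mathrm e^{-W^2/2}$, the Cauchy–Schwarz inequality gives $\|f-f_W\|_\infty\le\vartheta:=2\cdot10^{-5}$.

Apply the Duffin–Schaeffer inequality to $f_W/(1+\vartheta)$. For a maximizer $u$ of $|f|$ and a zero $s$ of $f$, it gives

$$W|u-s|\ge\arcsin\frac{1-\vartheta}{1+\vartheta}-\arcsin\frac{\vartheta}{1+\vartheta}>1.55.$$

(ii) Let $x=\delta_0-\sum c_j\delta_{u_j}$. Let $x'$ be the measure $x$ multiplied by $\sin(\cdot-\ell)$. It has mass $-\sin\ell$ at $0$. It is supported on $\{0,u_2,\dots,u_k\}$, whose gaps are at least $0.99q$.

Take $T=2.1W$, so that $0.99qT>3.2$. We have $|\hat x'(\omega)|\le\frac12(|\hat x(\omega-1)|+|\hat x(\omega+1)|)$. Ingham's inequality therefore gives $\int_{-T-1}^{T+1}|\hat x|^2\ge c\ell^2$. Hence

$$\|x\|_h\ge c\,\ell\,\mathrm e^{-(T+1)^2/4}\ge c\,\tau^{4.51}\mathrm e^{-1.05W}.$$

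As $W=O(\sqrt{\log(1/\tau)})$, this is at least $2\tau^5$ for small $\tau$. □

**Lemma D.2** (One spike). *For $\tau$ small enough, there are an integer $J\ge1$, a number $\theta>0$ and a self-adjoint operator $G$, with $G-I$ of finite rank and $\|G-I\|<2\ell$, such that the $G$-run for $\delta_0$ has the following properties. For $j<J$, the function $|f_j|$ has a unique maximizer $u_{j+1}$. Moreover,*

$$Q_J\ge\tau^{10},\qquad\theta\le2\tau\sqrt{Q_J},\qquad\|f_J\|_\infty<\theta<\min_{j<J}\|f_j\|_\infty.$$

*Proof.* For $k\ge1$, call $(G,k)$ *good* if:

- $G-I$ is self-adjoint, of finite rank and of norm less than $2\ell$;
- for every $j<k$, $|f_j|$ has a unique maximizer $u_{j+1}$, and $\|f_j\|_\infty>\tau\sqrt{Q_j}$;
- $u_1=\ell$.

**a) A good pair exists.** The function $\psi(u)=u\mathrm e^{-u^2/2}$ is a unit vector orthogonal to $\delta_0$. Let $\beta=\ell/(1-\ell^2)$ and $G=I+\beta(\delta_0\otimes\psi+\psi\otimes\delta_0)$. Then $Q_0=1$ and $f_0(u)=(1+\beta u)\mathrm e^{-u^2/2}$. The unique maximizer of $|f_0|$ is $\ell$. So $(G,1)$ is good.

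**b) The length of a good pair is bounded.** Let $(G,k)$ be good. Since $\|f_j\|_h^2\le2Q_j$, Lemma D.1(i) shows that $u_1,\dots,u_k$ have mutual distances at least $q$. Lemma D.1(ii) then gives $Q_j\ge\tau^{10}$ for $j\le k$. For $j<k$,

$$Q_{j+1}\le Q_j-\tfrac12\|f_j\|_\infty^2\le Q_j-\tfrac12\tau^{12}.$$

Hence $k\le4\tau^{-12}$. Choose a good pair $(G,J)$ with $J$ maximal.

**c) We have $\|f_J\|_\infty\le\tau\sqrt{Q_J}$.** Suppose not. We perturb $G$ to make the next maximizer unique.

By analyticity and decay, each $|f_j|$ with $j\le J$ has finitely many maximizers. There are an integer $N$ and a number $c'>0$ such that, near each such maximizer $z$,

$$\|f_j\|_\infty-|f_j(u)|\ge c'|u-z|^N. \tag{13}$$

The maximizers of $|f_J|$ differ from its zeros $u_1,\dots,u_J$. Fix one maximizer $z_*$. Choose $\varphi\in\mathcal H$ such that:

- $\varphi$ vanishes to order $N$ at $u_1,\dots,u_J$ and at the other maximizers of $|f_J|$;
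- $\varphi-f_J$ vanishes to order $N$ at $z_*$.

No $u_j$ equals $0$, because $Q_J>0$. Choose $\chi\in\mathcal H$ with $\chi(0)=1$ and $\chi(u_j)=0$ for $j\le J$. Put

$$\Delta=\varphi\otimes\chi+\chi\otimes\varphi-\varphi(0)\,\chi\otimes\chi.$$

Then $\Delta\delta_{u_j}=0$ and $\Delta\delta_0=\varphi$. With the same positions, replacing $G$ by $G+\vartheta\Delta$ leaves $E_0,\dots,E_J$ unchanged and replaces $f_j$ by $f_j+\vartheta\varphi$.

Let $\vartheta>0$ be small. For $j<J$, (13) shows that $u_{j+1}$ is still the unique maximizer. Near $z_*$,

$$f_J+\vartheta\varphi=(1+\vartheta)f_J+O(\vartheta|u-z_*|^N).$$

Outside a fixed neighborhood of $z_*$, we have $|f_J+\vartheta\varphi|\le\|f_J\|_\infty$. So $z_*$ becomes the unique maximizer. The strict inequalities in the definition of a good pair persist. Thus $(G+\vartheta\Delta,J+1)$ is good, a contradiction.

**d) Choice of $\theta$.** For $j<J$ we have $\|f_j\|_\infty>\tau\sqrt{Q_j}\ge\tau\sqrt{Q_J}$. Any $\theta$ slightly larger than $\tau\sqrt{Q_J}$ is suitable. □

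*Proof of Theorem 4.1.* Set $\tau=\Lambda^{-9/50}$ and $M=\lceil K\Lambda^{1/3}\rceil$. Take $G,J,\theta$ from Lemma D.2, together with the corresponding $u_j,E_j,f_j,Q_j$.

**a) A model on disjoint lines.** Consider $K+M$ copies of $\mathbb R$ and the orthogonal sum $\mathcal H^{K+M}$. We write $f^{[i]}$ for $f$ placed on line $i$. Runs are defined as before, with a search over all lines. The target is

$$\alpha\sum_{i<K}\delta_0^{[i]}+\delta_0^{[K]}.$$

The $M$ lines $i>K$ carry no spike. Let $G_0$ act as $G$ on the lines $i<K$ and as the identity on the others. Define

$$Q=\alpha^2(K-1)Q_J,\qquad p=\frac\alpha Q\sum_{i<K}f_J^{[i]},\qquad b=\alpha\theta\sum_{i>K}\delta_0^{[i]}-\delta_0^{[K]},$$

$$G_\infty=G_0+b\otimes p+p\otimes b+p\otimes p.$$

We have $\|p\|^2\le2/Q$ and $\|b\|^2=1+\alpha^2\theta^2M$. By Lemma D.2,

$$Q\ge\tfrac12\Lambda^{1/5},\qquad\frac{\alpha^2\theta^2M}{Q}\le\frac{4\tau^2M}{K-1}\le16\Lambda^{-2/75}. \tag{14}$$

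Also $\ell=\Lambda^{-9/500}$. For $\Lambda_0$ large enough, it follows that

$$\|G_\infty-I\|\le C\Lambda^{-1/75}\le\tfrac12\Lambda^{-1/100}. \tag{15}$$

**b) The runs of this model.** We claim that, during its first $M$ steps, every $G_\infty$-run is in a state of the following form.

- On each line $i<K$, the selected positions are $u_1,\dots,u_{j_i}$ for some $j_i\le J$.
- Nothing is selected on line $K$.
- The other selected positions are the origins of a set $\mathcal I$ of lines $i>K$. The set $\mathcal I$ is empty unless all $j_i$ equal $J$.

The initial state has this form. In such a state, put

$$X=\alpha\sum_{i<K}E_{j_i}^{[i]}+\delta_0^{[K]}-\alpha\theta\sum_{i\in\mathcal I}\delta_0^{[i]}.$$

For $j\le J$ we have $\langle f_J,E_j\rangle_h=f_J(0)=Q_J$. Thus $\langle p,X\rangle=1$. Also $\langle b,X\rangle=-1-\alpha^2\theta^2|\mathcal I|$. We obtain

$$G_\infty X=\Big(1-\frac{\alpha^2\theta^2|\mathcal I|}{Q}\Big)\alpha\sum_{i<K}f_{j_i}^{[i]}+\alpha\theta\sum_{i>K,\ i\notin\mathcal I}\delta_0^{[i]}. \tag{16}$$

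This function vanishes at all selected positions. So $X$ is the error of the run and (16) is its correlation function. It is identically zero on line $K$. By (14), the factor in parentheses lies in $[0,1]$.

We now apply Lemma D.2. If some $j_i<J$, every maximizer of $|G_\infty X|$ is the point $u_{j_i+1}$ of such a line. If all $j_i=J$ and $|\mathcal I|<M$, every maximizer is the origin of an unused line $i>K$. This proves the claim. In all these states $\|X\|\ge1$.

**c) An operator on one interval.** For large $L$, let $t_i=iL$ and $\mathcal D=[0,(K+M+1)L]$. Define

$$U_L(\varphi_1,\dots,\varphi_{K+M})=\sum_i\varphi_i(\cdot-iL),\qquad G_L=I+U_L(G_\infty-I)U_L^*.$$

The operators $U_L$ are uniformly bounded. By the Riemann–Lebesgue lemma, $\langle U_L\varphi,U_L\varphi'\rangle_h\to\langle\varphi,\varphi'\rangle$ as $L\to\infty$. Since $G_\infty-I$ has finite rank, this implies, for each $\varphi$,

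$$\|G_L-I\|\to\|G_\infty-I\|,\qquad\|G_LU_L\varphi-U_LG_\infty\varphi\|_h\to0. \tag{17}$$

For fixed $L$, the measures of unit norm with at most $S$ spikes in $\Omega$ form a relatively compact subset of $\mathcal H$. To see this, expand such a measure in the Newton divided differences of the smooth curve $t\mapsto\delta_t$. These $S$ vectors depend continuously on the nodes in the compact set $\Omega^S$. They remain linearly independent when nodes coincide. The coefficients of the expansion are therefore bounded.

Hence there is an orthogonal projection $\Pi_L$ of finite rank such that

$$\|(I-\Pi_L)G_L^{1/2}x\|_h\le\|x\|_h/L$$

for all measures $x$ with at most $S$ spikes in $\Omega$. Let $A_L=\Pi_LG_L^{1/2}$, and identify the range of $\Pi_L$ with $\mathbb R^m$.

For large $L$, (15) and (17) show that $A_L$ has the $\Lambda^{-1/100}$-RIP of order $S$, and $x_0\in\Sigma_{K,\epsilon}$. For $u,u'\in\Omega$, we also have

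$$|\langle A_L\delta_u,A_L\delta_{u'}\rangle-\langle G_L\delta_u,\delta_{u'}\rangle_h|\le L^{-2}. \tag{18}$$

**d) Passage to the limit.** Suppose that, along a sequence $L\to\infty$, some run of exact COMP for $A_L$ violates the conclusion. We prove the following by induction on $k\le M$. After extraction of a subsequence, the first $k$ positions have the form $i_jL+v_j+o(1)$, where $(i_j,v_j)_{j\le k}$ is the beginning of a $G_\infty$-run.

Assume this for $k$. By (17) and (18), the least-squares systems converge to that of the $G_\infty$-run. The latter is invertible because its positions are distinct. So the amplitudes converge. The error $x_0-w$ therefore has bounded total variation and equals $U_LX_L$, where $X_L\to X$ and $X$ is the error in part b). Using (17) and (18) again, the correlation function equals

$$U_L(G_\infty X)+o(1),\quad\text{uniformly on }\Omega.$$

If $k<M$, then $G_\infty X$ is non-zero and its components tend to zero at infinity. Along a further subsequence, the next position is thus $iL+v+o(1)$, where $(i,v)$ maximizes $|G_\infty X|$. This completes the induction.

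By part b), no $i_j$ equals $K$. The distances from the first $M$ positions to $t_K$ therefore tend to infinity. At each of these steps, $\|x_0-w\|_h\to\|X\|\ge1$. This contradicts the choice of the runs. Hence $A=A_L$ satisfies the theorem for all sufficiently large $L$. □
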